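\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{assump}{Assumption}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bD}{\mathbf{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Global attraction of mean field models\\ beyond decreasing hazard rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To justify the fixed point of a mean field model as the steady state of a large system of queues, one shows that it is a global attractor. Van Houdt did so for a broad class of ODE-based models of first-come-first-served servers, when the job sizes are Coxian with decreasing completion rates $\nu_1,\ldots,\nu_n$.

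We show that, under the same structural assumptions and for a continuous drift with bounded components, it suffices that $\sum_i|\nu_{i+1}-\nu_i|\le\nu_1$. With finite buffers the convergence is exponentially fast. The condition is exact for this class: any sequence of rates that violates it yields, after repeating entries, a model without a globally attracting fixed point.

For smooth monotone policies that use only queue lengths, we also treat job sizes that have a density and mean one but need not be phase-type. Suppose that the buffers are finite or the load is below one. If the renewal density increases by at most $1/2$ in total, then all solutions with finite initial work converge to the same fixed point. The constant $1/2$ is optimal. These policies include power-of-$d$ choices, batch sampling and work stealing.
\end{abstract}

\section{Introduction}

A mean field model replaces a system of $N$ interacting servers by a deterministic equation for the distribution of the state of one server. Such models are a standard tool for load balancing \cite{mitz,vdk,batch} and work stealing \cite{minnebo}. Their fixed point serves as an approximation of the steady state for large $N$. This can be justified by an interchange of limits or by Stein's method \cite{gast,ying}, and both routes need the fixed point to be a global attractor.

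For exponential job sizes, global attraction follows from monotonicity \cite{vdk} or from a weighted $\ell^1$ Lyapunov function \cite{mitz}. Less is known for other job sizes under first-come-first-served (FCFS) service. Bramson, Lu and Prabhakar \cite{blp} proved convergence of the stationary regime of power-of-$d$ choices when the hazard rate is decreasing, and for general job sizes when the load is small. Aghajani and Ramanan \cite{aghajani} derived the mean field limit of this policy for general job sizes. Agarwal and Ramanan \cite{agarwal} studied its fixed points and left convergence towards them open. Liu, Gong and Ying \cite{liu} allow any Coxian distribution, for policies whose waiting time vanishes in the limit.

The closest work is that of Van Houdt \cite{vh}. His Theorem 2 gives global attraction for every ODE-based model that meets four structural assumptions, provided that the job size is Coxian and the completion rate $\nu_i$ decreases with the phase $i$. This covers hyperexponential job sizes, and it underlies the analysis of work stealing in \cite{steal}. The proof shows that the ODEs preserve a partial order. A single increase in the sequence $\nu_i$ can destroy this property.

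In this paper we determine how much increase can be allowed.
\begin{enumerate}
\item For the models of \cite{vh}, with the regularity of the drift made explicit in Assumption \ref{ass:reg}, global attraction holds whenever
\begin{equation}\label{eq:C1}
\sum_{i=1}^{n-1}|\nu_{i+1}-\nu_i|\le\nu_1 .
\end{equation}
With finite buffers the convergence is exponential (Theorem \ref{th:cox}).
\item For smooth monotone policies that use only queue lengths, we need neither a phase-type representation nor an assumed fixed point. With finite buffers or load below one, and job sizes with a density and mean one, it suffices that the renewal density increases by at most $1/2$ in total (Theorem \ref{th:gen}). This covers every decreasing hazard rate, and every increasing hazard rate that at most doubles. A weaker condition that depends on the policy also suffices.
\item Both thresholds are optimal (Theorem \ref{th:sharp}). Any sequence that violates \eqref{eq:C1} gives a counterexample once its entries are repeated, and $1/2$ cannot be replaced by a larger number. Optimality refers to the class of models. A particular policy may tolerate more.
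\end{enumerate}

The proof of Theorem \ref{th:cox} uses a Wasserstein distance to the fixed point as a Lyapunov function. It borrows the principle of Crandall and Tartar \cite{ct} that order preservation and conservation imply contraction, which we apply to the policy part of the drift only. The service part is handled by path coupling \cite{bd}, with weights modelled on the linear functionals of \cite{vh}. For Theorem \ref{th:gen} we split the difference of two solutions into a difference in queue lengths and a difference in remaining service times. Each generates the other, and the renewal density bounds the gain of this loop.

Section \ref{sec:sizes} introduces the job size distributions. The models, examples and state spaces follow in Sections \ref{sec:model} to \ref{sec:order}. The results are stated in Section \ref{sec:global} and applied in Section \ref{sec:revisit}. Sections \ref{sec:p1} to \ref{sec:p3} contain the proofs and Section \ref{sec:concl} concludes.

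\section{Job size distributions}\label{sec:sizes}

\subsection{Coxian representations}

A Coxian job starts in phase $1$. In phase $i$ it completes at rate $\nu_i>0$ and moves to phase $i+1$ at rate $\sigma_i$, where $\sigma_i>0$ for $i<n$ and $\sigma_n=0$. In the notation of \cite{vh}, $\nu_i=\mu_i(1-p_i)$ and $\sigma_i=\mu_ip_i$.

If $\nu_i$ is decreasing, the sum in \eqref{eq:C1} equals $\nu_1-\nu_n$, so \eqref{eq:C1} holds. If $\nu_i$ is increasing, \eqref{eq:C1} reads $\nu_n\le2\nu_1$. In general it says that the upward steps add up to at most $\nu_n/2$. We use it only through the following weights.

\begin{lem}\label{lem:w}
If \eqref{eq:C1} holds, there exist $\theta>0$ and $1=w_1<\ldots<w_n$ such that, with $d_i=w_{i+1}-w_i$ and $d_n=0$, we have $\sigma_1d_1<\nu_1$ and
\begin{equation}\label{eq:w}
\sigma_{i+1}d_{i+1}-(\sigma_i+\nu_{i+1})d_i+|\nu_{i+1}-\nu_i|\,w_i\le-\theta,\qquad i<n.
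\end{equation}
\end{lem}
\begin{proof}
For $\theta\ge0$ let $q_n=0$ and
\[q_i=\theta+\frac{q_{i+1}+|\nu_{i+1}-\nu_i|}{1+(\nu_{i+1}-q_{i+1})/\sigma_i},\qquad i<n.\]
Put $V_i=\nu_1-\sum_{j<i}|\nu_{j+1}-\nu_j|$, so that $0\le V_i\le\nu_i$. For $\theta=0$, backward induction gives $0\le q_i\le V_i$ and $q_i<\nu_i$, because the numerator is at most $V_i$ and the denominator exceeds one. By continuity, $q_i<\nu_i$ holds for all $i$ for some $\theta>0$. Set $w_{i+1}=w_i(1+q_i/\sigma_i)$. Then $\sigma_id_i=q_iw_i$, and the left hand side of \eqref{eq:w} equals $-\theta w_i(1+(\nu_{i+1}-q_{i+1})/\sigma_i)$.
\end{proof}

\subsection{The renewal density}

Now let the job size have distribution function $G$, density $g$ and mean one. Write $\bar G=1-G$ and $\Gamma(s)=\int_0^\infty e^{-st}\bar G(t)dt$. Let $u=\sum_{j\ge1}g^{*j}$ be the renewal density and $U(t)=\int_0^tu$.

\begin{defin}
Suppose that $u$ has a right-continuous version of locally bounded variation on $(0,\infty)$, and let $du^+$ be the positive part of the measure $du$. The ascent and the discounted ascent of $u$ are
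\[A_\infty=\int_{(0,\infty)}du^+(t),\qquad A_c=\int_{(0,\infty)}(1-e^{-ct})\,du^+(t),\quad c>0.\]
If no such version exists, we set $A_\infty=\infty$.
\end{defin}

Note that $A_\infty\le1/2$ implies $A_c<1/2$ for every $c>0$. Further, $A_\infty=0$ means that $U$ is concave. This holds for every distribution with a decreasing hazard rate \cite{brown}, and also for some others \cite{yu}.

Throughout, $\|\cdot\|$ is the norm of $L^1(0,\infty)$ and $g_a=g(a+\cdot)$. For $v\in L^1(0,\infty)$ define
\[\Phi v=v+v*u,\qquad \mathcal N(v)=\|v\|+\Big\|\Phi\Big(v-g\int_0^\infty v\Big)\Big\|\in[0,\infty].\]
Thus $\Phi v$ is the renewal rate when the first renewal time has density $v$.

\begin{lem}\label{lem:gain}
If $A_\infty<\infty$, there is a constant $C$ with $\mathcal N(v)\le C\int_0^\infty(1+r)|v(r)|dr$ for all $v$. Moreover, for $c>0$,
\[\kappa:=\int_0^\infty ce^{-ca}\mathcal N(g_a)\,da\le1-(1-2A_c)\Gamma(c).\]
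\end{lem}

\begin{lem}\label{lem:hazard}
Suppose that the hazard rate $\eta=g/\bar G$ is right-continuous with total variation $\delta<1$ on $[0,\infty)$. Then $2A_\infty-1\le(\delta-\eta(0))^+/(1-\delta)$.
\end{lem}

Both lemmas are proved in the appendix. If $\eta$ is increasing and not constant, then $\eta(0)<1$ because the mean is one. Lemma \ref{lem:hazard} therefore gives $A_\infty\le1/2$ for every increasing hazard rate with $\sup\eta\le2\eta(0)$.

\section{The form of the model}\label{sec:model}

Servers use FCFS and hold at most $B\le\infty$ jobs. Quantities with a queue length index above $B$ are zero.

\paragraph{The ODE.} For Coxian job sizes, $h_{\ell,i}$ is the fraction of servers that hold at least $\ell\ge1$ jobs and are in phase $i$ or higher, with $h_{\ell,n+1}=0$. The ODEs of \cite{vh} are
\begin{align}
\dot h_{\ell,1}&=f_{\ell,1}(h)-\sum_{j=1}^n\nu_j\big[(h_{\ell,j}-h_{\ell,j+1})-(h_{\ell+1,j}-h_{\ell+1,j+1})\big],\label{eq:ode1}\\
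\dot h_{\ell,i}&=f_{\ell,i}(h)+\sigma_{i-1}(h_{\ell,i-1}-h_{\ell,i})-\sum_{j=i}^n\nu_j(h_{\ell,j}-h_{\ell,j+1}),\quad i\ge2.\label{eq:ode2}
\end{align}
Here $f$ describes arrivals and transfers, and $f_{1,i}=0$ for $i\ge2$. The policy may depend on the phases.

\paragraph{Queue-length-based models.} Let $h_\ell$ be the fraction of servers with at least $\ell$ jobs. A queue-length-based model is specified by the following functions of $h=(h_\ell)_{\ell\ge1}$:
\begin{itemize}
\item $a_\ell(h)$, for $1\le\ell<B$, the rate at which a server with $\ell$ jobs receives a job;
\item $b_\ell(h)$, for $2\le\ell\le B$, the rate at which such a server gives up a waiting job;
\item $a_0(h)$, the \emph{total} flow of jobs to idle servers.
\end{itemize}
We put $b_1=0$, $a_B=0$, $m_0=0$ and $m_\ell=a_\ell-b_\ell$ for $\ell\ge1$. The net input and the arrival rate are
\[F(h)=a_0(h)+\sum_{\ell\ge1}m_\ell(h)(h_\ell-h_{\ell+1}),\qquad\lambda=F(0).\]
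For Coxian job sizes this gives (\ref{eq:ode1}--\ref{eq:ode2}) with $h_\ell=h_{\ell,1}$, $f_{1,1}=a_0$ and
\begin{equation}\label{eq:fq}
f_{\ell,i}=a_{\ell-1}(h_{\ell-1,i}-h_{\ell,i})-b_\ell(h_{\ell,i}-h_{\ell+1,i}),\qquad\ell\ge2.
\end{equation}
More generally, take a phase-type representation $(\alpha,S)$ with exit vector $\nu=-S\mathbf 1$, and let the row vector $\bX_\ell$ split $h_\ell$ by phase. The ODEs are then
\begin{equation}\label{eq:ph}
\begin{aligned}
\dot\bX_1&=\bX_1S+(\bX_2\nu+a_0)\alpha,\\
\dot\bX_\ell&=\bX_\ell S+(\bX_{\ell+1}\nu)\alpha+a_{\ell-1}(\bX_{\ell-1}-\bX_\ell)-b_\ell(\bX_\ell-\bX_{\ell+1}),\quad\ell\ge2.
\end{aligned}
\end{equation}
For a general density $g$, let $X_\ell(t,r)dr$ be the fraction of servers with at least $\ell$ jobs whose job in service has remaining time in $dr$. With $x_\ell=X_\ell-X_{\ell+1}$, $h_\ell=\|X_\ell\|$ and $\D=\partial_t-\partial_r$, the model is
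\begin{equation}\label{eq:pde}
\begin{aligned}
\D X_1&=g\,[X_2(t,0)+a_0(h)],\\
\D X_\ell&=g\,X_{\ell+1}(t,0)+a_{\ell-1}(h)x_{\ell-1}-b_\ell(h)x_\ell,\quad\ell\ge2.
\end{aligned}
\end{equation}
A solution of \eqref{eq:ph} gives one of \eqref{eq:pde} through $X_\ell(t,r)=\bX_\ell(t)e^{Sr}\nu$.

\section{Examples}\label{sec:examples}

All three examples of \cite{vh} are queue-length-based.

\paragraph{JSQ($d$) and JSQ($K,d$).} Batches of $K$ jobs arrive at rate $\lambda/K$ per server and join the $K$ shortest of $d\ge K$ sampled queues. The case $K=1$ is power-of-$d$ choices, or JSQ($d$). With $\phi_K(x)=\sum_{s<K}(K-s)\binom dsx^{d-s}(1-x)^s$, we have $b_\ell=0$ and
\[a_0=\frac\lambda K\big(K-\phi_K(h_1)\big),\qquad a_\ell=\frac\lambda K\int_0^1\phi_K'\big(sh_\ell+(1-s)h_{\ell+1}\big)ds.\]

\paragraph{Pull and push strategies.} Each server has arrivals at rate $\lambda$. An idle server probes a random server at rate $r_0$ and takes a waiting job if it finds one. Then
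\[a_0=(1-h_1)(\lambda+r_0h_2),\qquad a_\ell=\lambda,\qquad b_\ell=r_0(1-h_1).\]

\section{State spaces and partial order}\label{sec:order}

For Coxian job sizes, let $E$ consist of the pairs $(\ell,i)$ with $1\le\ell\le B$ and $1\le i\le n$, together with the idle state $(0,1)$. It is a lattice for the componentwise order. The state space $\Omega$ of the ODEs is the set of distributions on $E$ with finite mean queue length. We identify each with its array $h\in\ell^1$.

For an array $z$ and integers $\ell_1\ge\ldots\ge\ell_n\ge1$, write $z[\vec\ell\,]=\sum_i(z_{\ell_i,i}-z_{\ell_i,i+1})$. So $h[\vec\ell\,]$ is the mass of the increasing set $\{(\ell,i):\ell\ge\ell_i\}$. The order of \cite{vh} is given by
\[h\le_C\tilde h\iff h[\vec\ell\,]\le\tilde h[\vec\ell\,]\text{ for all }\vec\ell,\]
which is the stochastic order on $E$.

If $\nu_{i+1}>\nu_i$, no queue-length-based model preserves this order. Indeed, let $h$ and $\tilde h$ be the point masses at $(1,i)$ and $(1,i+1)$. Then $h\le_C\tilde h$ and $h_{1,1}=\tilde h_{1,1}$, but $\tilde h_{1,1}$ decreases faster.

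For general job sizes, let $H$ be the set of sequences $1\ge h_1\ge h_2\ge\ldots$ that tend to zero. A state is a sequence $X_1\ge X_2\ge\ldots\ge0$ in $L^1(0,\infty)$ with $(\|X_\ell\|)_\ell\in H$. We use the total variation distance $\sum_\ell\|x_\ell-\tilde x_\ell\|$. A state has \emph{finite work} if $\sum_\ell h_\ell+\int_0^\infty rX_1(r)dr<\infty$.

\section{Global attraction}\label{sec:global}

The first three assumptions concern the ODEs (\ref{eq:ode1}--\ref{eq:ode2}).

\begin{assump}\label{ass:reg}
The map $f:\Omega\to\ell^1$ is continuous for the $\ell^1$ norm and each $f_{\ell,i}$ is bounded. From each point of $\Omega$ there is a unique solution in $\Omega$, and it is continuously differentiable in $\ell^1$. There is a fixed point $\pi\in\Omega$.
\end{assump}

This is Assumption 1 of \cite{vh} with the regularity spelled out. In \cite{vh} it is verified through a bounded, locally Lipschitz drift, in a norm that is left unspecified.

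\begin{assump}\label{ass:mono}
If $h\le_C\tilde h$ and $h[\vec\ell\,]=\tilde h[\vec\ell\,]$, then $f(h)[\vec\ell\,]\le f(\tilde h)[\vec\ell\,]$.
\end{assump}

For $\ell_1>\ell_n$ this is Assumption 3 of \cite{vh}. For $\ell_1=\ell_n$ it is the case $i=1$ of Assumption 2 of \cite{vh}. Next let $F_L=\sum_{\ell\ge L}f_{\ell,1}$.

\begin{assump}\label{ass:sum}
For each $L\ge1$ there is a constant $C_L\ge0$ such that
\[F_L(\tilde h)-F_L(h)\le C_L\sum_{\ell<L}\sum_{j=1}^n(\tilde h_{\ell,j}-h_{\ell,j})\]
whenever $h\le_C\tilde h$ and one of $h,\tilde h$ equals $\pi$.
\end{assump}

This is immediate from Assumption 4 of \cite{vh}.

\begin{theo}[Global attraction]\label{th:cox}
Suppose that Assumptions \ref{ass:reg}--\ref{ass:sum} hold and $\sum_{i<n}|\nu_{i+1}-\nu_i|\le\nu_1$. Then every solution of (\ref{eq:ode1}--\ref{eq:ode2}) in $\Omega$ converges pointwise to $\pi$, which is therefore the only fixed point in $\Omega$. If $B<\infty$, there are constants $C,\gamma>0$ such that all solutions satisfy
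\[\|h(t)-\pi\|_{\ell^1}\le Ce^{-\gamma t}\|h(0)-\pi\|_{\ell^1}.\]
\end{theo}

For queue-length-based models we use one assumption, which does not involve the job sizes. We write $\partial_k=\partial/\partial h_k$.

\begin{assump}\label{ass:q}
(i) The functions $a_\ell$ and $b_\ell$, including $a_0$, extend to continuously differentiable functions on the space of null sequences with the supremum norm. There is a constant $M$ such that each of them, say $a$, satisfies $a\ge0$ and $a+\sum_k|\partial_ka|\le M$ on $H$. Also $a_0(h)=0$ if $h_1=1$.

(ii) On $H$ we have $\partial_ka_\ell\ge0$ and $\partial_kb_\ell\le0$ for $k,\ell\ge1$, and $\partial_ka_0\ge0$ for $k\ge2$. The net input $F$ is non-increasing on $H$.
\end{assump}

We let $c>0$ be any constant with $\partial_1a_0\ge-c$ on $H$.

\begin{theo}[General job sizes]\label{th:gen}
Suppose that Assumption \ref{ass:q} holds, and that $B<\infty$ or $\lambda<1$. Let the job size have a density and mean one. Assume that $A_\infty\le1/2$ or, more generally, that $A_\infty<\infty$ and $A_c<1/2$. Then \eqref{eq:pde} has a fixed point $\Pi$ to which every solution with finite initial work converges in total variation. If the job size has finite variance, then $\Pi$ has finite work.
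\end{theo}

\begin{corol}\label{cor:ph}
If in addition the job size is phase-type, then \eqref{eq:ph} has a unique fixed point with finite mean queue length. It attracts all solutions with finite mean queue length.
\end{corol}

Consider a density dependent population process with finite buffers and a Lipschitz drift that is covered by Theorem \ref{th:cox} or Corollary \ref{cor:ph}. Its stationary measures converge to the Dirac measure at the fixed point. This follows as in \cite[Corollary 1]{vh}, whose proof uses the structural assumptions only through global attraction.

\begin{theo}[Optimality]\label{th:sharp}
(a) Let $\nu_1,\ldots,\nu_n>0$ violate \eqref{eq:C1}. There is a Coxian distribution whose completion rates are $\nu_1,\ldots,\nu_1,\nu_2,\ldots,\nu_2,\ldots,\nu_n$, and a queue-length-based model with $B<\infty$ and load below one, such that Assumptions \ref{ass:reg}--\ref{ass:q} hold and no fixed point of the ODEs is a global attractor.

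(b) For every $\varepsilon>0$ there is such an example in which the job size has mean one, an increasing hazard rate and $A_\infty\le1/2+\varepsilon$.
\end{theo}

Repeating an entry changes neither side of \eqref{eq:C1}. So \eqref{eq:C1} characterizes the sequences of completion rates, taken up to repetition, that guarantee global attraction for all $\sigma_i$ and all models in the class.

\section{Examples revisited}\label{sec:revisit}

The polynomial $\phi_K$ is increasing and convex on $[0,1]$, with $\phi_K(0)=0$, $\phi_K(1)=K$ and $\phi_K'(1)=d$ \cite[Section 7.3]{vh}. Hence JSQ($K,d$) satisfies Assumption \ref{ass:q} with $F=\lambda-\lambda\phi_K(h_B)/K$ and $c=\lambda d/K$, where $h_\infty=0$. The pull strategy satisfies it with $F=\lambda(1-h_B)$ and $c=\lambda+r_0$. If $A_\infty\le1/2$, Theorem \ref{th:gen} thus applies for all $d$, $K$, $r_0$ and $\lambda<1$.

The discounted ascent also reaches densities that vanish at zero. For the Erlang distribution with three phases, $u'$ has Laplace transform $27/(s^2+9s+27)$, so
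\[u'(t)=6\sqrt3\,e^{-9t/2}\sin(3\sqrt3\,t/2).\]
Its negative part has integral $q/(1-q)<0.005$, where $q=e^{-\sqrt3\pi}$. Therefore $A_2\le1-27/49+0.005<1/2$. For these job sizes we get global attraction at every load $\lambda<1$ for JSQ(2), for JSQ($K,d$) with $d\le2K$, and for the pull strategy with $r_0\le1$.

The next lemma places the counterexamples of Theorem \ref{th:sharp} within the class of \cite{vh}.

\begin{lem}\label{lem:incl}
For Coxian job sizes and $B<\infty$, Assumption \ref{ass:q} implies Assumptions \ref{ass:reg}--\ref{ass:sum}, as well as the four assumptions of \cite{vh}.
\end{lem}
\begin{proof}
The drift is Lipschitz and leaves the compact convex set $\Omega$ invariant. This gives unique solutions and, by Brouwer's theorem, a fixed point. By \eqref{eq:fq}, $f_{\ell,i}$ is non-decreasing in all variables other than $h_{\ell,i}$, which is Assumption 2 of \cite{vh}. Hence $F_L=F-\sum_{\ell<L}f_{\ell,1}$ has $\partial_kF_L\le0$ for $k\ge L$, and its other derivatives are bounded. The mean value theorem gives Assumption 4 of \cite{vh} and our Assumption \ref{ass:sum}.

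It remains to check Assumption \ref{ass:mono}. If $\ell_1=1$, then $f[\vec\ell\,]=a_0$ and $h_1=\tilde h_1$, so the claim is clear. Let $\ell_1\ge2$. By Strassen's theorem \cite{strassen} there are random states $(Q,I)\le(\tilde Q,\tilde I)$ with laws $h$ and $\tilde h$. As $h[\vec\ell\,]=\tilde h[\vec\ell\,]$, the events $Q\ge\ell_I$ and $\tilde Q\ge\ell_{\tilde I}$ coincide almost surely. We have
\[f(h)[\vec\ell\,]=\mathbb E\big[a_Q(h);\,Q=\ell_I-1\ge1\big]-\mathbb E\big[b_Q(h);\,Q=\ell_I\big].\]
If $Q=\ell_I-1$, then $Q\le\tilde Q\le\ell_{\tilde I}-1\le Q$. If $\tilde Q=\ell_{\tilde I}$, then $\tilde Q\ge Q\ge\ell_I\ge\tilde Q$. So in passing from $h$ to $\tilde h$ the first expectation cannot decrease and the second cannot increase.
\end{proof}

\section{Proof of Theorem \ref{th:cox}}\label{sec:p1}

Take $w_i,d_i,\theta$ from Lemma \ref{lem:w}. Fix $\varepsilon_1$ with $\sigma_1d_1/\nu_1<\varepsilon_1<1$ and put
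\[\theta_0=\min(\theta,\ \nu_1,\ldots,\nu_n,\ \nu_1\varepsilon_1-\sigma_1d_1)>0.\]
For $L=2,3,\ldots$ in turn, choose $\varepsilon_L>0$ so small that
\begin{equation}\label{eq:eps}
\varepsilon_L\le2^{-L}(1-\varepsilon_1),\qquad \varepsilon_L\,nC_L\sum_{\ell<L}\varepsilon_\ell^{-1}\le2^{-L}\theta_0.
\end{equation}
Let $\omega_0=0$ and $\omega_\ell=\varepsilon_1+\ldots+\varepsilon_\ell<1$. On $E$ define
\[\psi(\ell,i)=\omega_1+\ldots+\omega_\ell+w_i-1,\qquad\dist(y,y')=\psi(y\vee y')-\psi(y\wedge y').\]
This is the path metric of the graph on $E$ in which $(\ell-1,i)$ and $(\ell,i)$ are joined by an edge of length $\omega_\ell$, and $(\ell,i)$ and $(\ell,i+1)$ by an edge of length $d_i$. Both $y\vee y'$ and $y\wedge y'$ lie on shortest paths from $y$ to $y'$.

For a Lipschitz function $\chi$ on $E$ that vanishes at the idle state, and $z\in\ell^1$, put
\[\langle\chi,z\rangle=\sum_{\ell\ge1}\sum_{i=1}^n\big(\chi(\ell,i)-\chi(\ell-1,i)\big)(z_{\ell,i}-z_{\ell,i+1}),\]
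where $\chi(0,i)=0$. For $h\in\Omega$ this is the mean of $\chi$ under $h$. The ODEs say that $\langle\chi,\dot h\rangle=\langle\chi,f(h)\rangle+\mathbb E_h[\mathcal A\chi]$. Here $\mathcal A$ is the service generator, which moves a busy state $(\ell,i)$ to $(\ell,i+1)$ at rate $\sigma_i$ and to $(\ell-1,1)$ at rate $\nu_i$. We treat the two terms separately.

\begin{lem}\label{lem:level}
Let $Y\le\tilde Y$ be random states with laws $h,\tilde h\in\Omega$. If $\chi$ as above is non-decreasing and $\chi(Y)=\chi(\tilde Y)$ almost surely, then $\langle\chi,f(h)\rangle\le\langle\chi,f(\tilde h)\rangle$.
\end{lem}
\begin{proof}
Replace both $Y$ and $\tilde Y$ by the idle state whenever $\tilde Y$ has $K$ or more jobs. This preserves the hypotheses, and the new laws tend to $h$ and $\tilde h$ in $\ell^1$ as $K\to\infty$. As $f$ is continuous, we may assume that all queue lengths are below $K$.

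For $s\ge0$ we have $\{\chi>s\}=\{(\ell,i):\ell\ge\ell_i\}$ for some $\infty\ge\ell_1\ge\ldots\ge\ell_n\ge1$. This set has the same mass under $h$ and $\tilde h$. Apply Assumption \ref{ass:mono} to $(\min(\ell_i,K'))_i$ with $K'\ge K$, and let $K'\to\infty$. This gives $\langle1_{\chi>s},f(h)\rangle\le\langle1_{\chi>s},f(\tilde h)\rangle$. Now integrate over $s$. Fubini's theorem applies because $\chi$ has bounded increments and $f$ takes values in $\ell^1$.
\end{proof}

For $y=(\ell,i)$ and $y'=(\ell',i')$, let $\Delta(y,y')=1[i\ne i']+|\omega_\ell-\omega_{\ell'}|$.

\begin{lem}\label{lem:service}
If $\varphi$ is $1$-Lipschitz and $\varphi(y)-\varphi(y')=\dist(y,y')$, then
\[\mathcal A\varphi(y)-\mathcal A\varphi(y')\le-\theta_0\Delta(y,y').\]
\end{lem}
\begin{proof}
The equality holds on every edge of a shortest path, and $\Delta$ satisfies the triangle inequality. So we may assume that $y$ and $y'$ form an edge. For any coupling of the two service processes, $\mathcal A\varphi(y)-\mathcal A\varphi(y')$ is at most the drift of their distance. There are three cases.

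For $(0,1)$ and $(1,1)$ the drift is $\sigma_1d_1-\nu_1\varepsilon_1\le-\theta_0\varepsilon_1$.

For $(\ell-1,i)$ and $(\ell,i)$ with $\ell\ge2$, let both servers make the same transitions. A phase change keeps the distance, and a completion lowers it from $\omega_\ell$ to $\omega_{\ell-1}$. The drift is $-\nu_i\varepsilon_\ell\le-\theta_0\varepsilon_\ell$.

For $(\ell,i)$ and $(\ell,i+1)$, let the phase changes be independent. They contribute $\sigma_{i+1}d_{i+1}-\sigma_id_i$. Let both jobs complete together at rate $\min(\nu_i,\nu_{i+1})$, which makes the distance zero. At rate $|\nu_{i+1}-\nu_i|$ one job completes alone. As $\omega_\ell<1$, the distance then becomes at most $w_{i+1}$ if $\nu_i>\nu_{i+1}$, and at most $w_i$ otherwise. In both cases completions contribute at most $-\nu_{i+1}d_i+|\nu_{i+1}-\nu_i|w_i$. By \eqref{eq:w} the drift is at most $-\theta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cox}]
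Let $W(t)$ be the minimum of $\mathbb E\dist(Y,Y')$ over all couplings of $Y\sim h(t)$ and $Y'\sim\pi$. By Kantorovich duality \cite[Theorem 5.10]{villani}, $W(t)$ is also the maximum of $\langle\varphi,h(t)-\pi\rangle$ over $1$-Lipschitz $\varphi$ with $\varphi(0,1)=0$. These functionals are uniformly bounded on $\ell^1$, so $W$ is locally Lipschitz.

Fix $t>0$ at which $W$ is differentiable and write $h=h(t)$. Take an optimal coupling and an optimal $\varphi$, so that $\varphi(Y)-\varphi(Y')=\dist(Y,Y')$ almost surely. The function $s\mapsto W(s)-\langle\varphi,h(s)-\pi\rangle$ is non-negative and vanishes at $t$. Hence $W'(t)=\langle\varphi,\dot h\rangle$. Put $\bar\Delta=\mathbb E\Delta(Y,Y')$. As $\pi$ is a fixed point, Lemma \ref{lem:service} gives
\begin{equation}\label{eq:W}
W'(t)\le\langle\varphi,f(h)-f(\pi)\rangle-\theta_0\bar\Delta.
\end{equation}

Let $h^\vee$ and $h^\wedge$ be the laws of $Y\vee Y'$ and $Y\wedge Y'$. The functions $\psi+\varphi$ and $\psi-\varphi$ are non-decreasing. Since $Y\vee Y'$ and $Y\wedge Y'$ lie on shortest paths, almost surely
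\begin{align*}
(\psi+\varphi)(Y)&=(\psi+\varphi)(Y\vee Y'),&(\psi-\varphi)(Y')&=(\psi-\varphi)(Y\vee Y'),\\
(\psi-\varphi)(Y\wedge Y')&=(\psi-\varphi)(Y),&(\psi+\varphi)(Y\wedge Y')&=(\psi+\varphi)(Y').
\end{align*}
Apply Lemma \ref{lem:level} to these four pairs and add the results. We obtain
\begin{equation}\label{eq:four}
\langle\varphi,f(h)-f(\pi)\rangle\le\langle\psi,f(h^\vee)-f(h^\wedge)\rangle=\sum_{L\ge1}\varepsilon_L\big(F_L(h^\vee)-F_L(h^\wedge)\big).
\end{equation}
The weights $w_i$ drop out because $w_1=1$ and $f_{1,i}=0$ for $i\ge2$.

Suppose that $Y\vee Y'\ge(\ell,j)$ but not $Y\wedge Y'\ge(\ell,j)$. Then the phases differ, or exactly one of the two queue lengths is at least $\ell$. In both cases $\Delta(Y,Y')\ge\varepsilon_\ell$. Therefore
\begin{equation}\label{eq:sep}
|h_{\ell,j}-\pi_{\ell,j}|\le h^\vee_{\ell,j}-h^\wedge_{\ell,j}\le\bar\Delta/\varepsilon_\ell.
\end{equation}
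Apply Assumption \ref{ass:sum} to $h^\wedge\le_C\pi$ and to $\pi\le_Ch^\vee$. The term $L=1$ in \eqref{eq:four} is then at most zero. By \eqref{eq:eps} and \eqref{eq:sep}, each term $L\ge2$ is at most $2^{-L}\theta_0\bar\Delta$. So \eqref{eq:W} yields
\[W'(t)\le-\tfrac12\theta_0\bar\Delta.\]

By \eqref{eq:sep}, $\int_0^\infty|h_{\ell,j}(t)-\pi_{\ell,j}|dt\le2W(0)/(\theta_0\varepsilon_\ell)$. As $\dot h_{\ell,j}$ is bounded, $h_{\ell,j}(t)\to\pi_{\ell,j}$. If $B<\infty$, then $\dist$ is at most a constant times $\Delta$, so $W'\le-\gamma W$ for some $\gamma>0$. In that case $W$ is also equivalent to $\|h-\pi\|_{\ell^1}$, which completes the proof.
\end{proof}

\section{Proof of Theorem \ref{th:gen}}\label{sec:p2}

Throughout this section $\Lambda=2M+1$ and $\|v\|_\Lambda=\int_0^\infty e^{-\Lambda r}|v(r)|dr$.

\subsection{Solutions}

Let $s$ be integrable on $[0,T]\times(0,\infty)$ for all $T$. The equation $\D v=s$ means
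\[v(t,r)=v(0,r+t)+\int_0^ts(t',r+t-t')dt'.\]
At $r=0$ this defines a locally integrable function $v(\cdot,0)$. As $v$ is absolutely continuous along almost every line $t+r=\text{const}$, we have
\[\D|v|=\operatorname{sgn}(v)\,s,\qquad\frac d{dt}\int_0^\infty v\,dr=-v(t,0)+\int_0^\infty s\,dr.\]

Solutions of \eqref{eq:pde} are constructed in the usual way. View a state, together with its idle mass, as a probability distribution $x$. Let $P_t$ be the Markov semigroup of a server without arrivals or transfers. The remaining terms form a map $J$ that is Lipschitz in total variation. Since $a_0\le M(1-h_1)$, the map $x\mapsto x+J(x)/\Lambda$ sends states to states. Picard iteration of
\[x(t)=e^{-\Lambda t}P_tx(0)+\int_0^te^{-\Lambda(t-s)}P_{t-s}\big(\Lambda x(s)+J(x(s))\big)ds\]
gives a unique global solution, which depends continuously on $x(0)$. It is the law of a single queue with bounded time-dependent rates, and $x_\ell(t,0)$ is the rate of completions at length $\ell$.

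This queue starts on average at most $1+U(1)$ services in any interval of length one. The first equation of \eqref{eq:pde} therefore gives, for all $t$,
\begin{equation}\label{eq:tight}
\int_R^\infty X_1(t,r)dr\le\tau(R):=\int_R^\infty X_1(0,r)dr+(1+U(1))\sum_{j\ge0}\bar G(R+j),
\end{equation}
and $\tau(R)\to0$ as $R\to\infty$. The same equation and the bound on the rates show that finite work is preserved.

Finally, as $F$ is non-increasing, on $H$ we have
\begin{equation}\label{eq:dF}
\partial_ka_0+\sum_{\ell\ge1}(h_\ell-h_{\ell+1})\partial_km_\ell+m_k-m_{k-1}\le0,\qquad1\le k\le B.
\end{equation}
This follows by differentiation if $1>h_1>h_2>\ldots>0$, and by continuity elsewhere.

\subsection{Comparing two solutions}

\begin{prop}\label{prop:two}
Suppose that Assumption \ref{ass:q} holds, $A_\infty<\infty$ and $A_c<1/2$. Let $X$ and $\tilde X$ be solutions with finite initial work, and let $D_\ell=X_\ell-\tilde X_\ell$. Then for each $\ell$ the function $\|D_\ell(t)\|_\Lambda$ is integrable on $[0,\infty)$ and tends to zero.
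\end{prop}

\begin{proof}
\emph{Step 1: a linear equation.} Let $y_\ell=h_\ell-\tilde h_\ell=\int D_\ell$. A bar denotes the average over the segment from $\tilde X(t)$ to $X(t)$. Define
\[\gamma_{1k}=\overline{\partial_ka_0}+c\,1[k=1],\qquad\gamma_{\ell k}=\overline{x_{\ell-1}\,\partial_ka_{\ell-1}-x_\ell\,\partial_kb_\ell},\quad\ell\ge2.\]
These are non-negative. The first is a number and the others are functions of $r$. Averaging \eqref{eq:dF} gives
\begin{equation}\label{eq:col}
\gamma_{1k}+\sum_{\ell\ge2}\|\gamma_{\ell k}\|+\bar m_k-\bar m_{k-1}\le c\,1[k=1].
\end{equation}
Subtracting the two copies of \eqref{eq:pde} and integrating along the segment gives
\begin{align*}
\D D_1&=g\Big[D_2(t,0)-cy_1+\sum_k\gamma_{1k}y_k\Big],\\
\D D_\ell&=gD_{\ell+1}(t,0)+\bar a_{\ell-1}(D_{\ell-1}-D_\ell)-\bar b_\ell(D_\ell-D_{\ell+1})+\sum_k\gamma_{\ell k}y_k,\quad\ell\ge2.
\end{align*}

\emph{Step 2: the splitting.} Let $\mathcal R_t$ be the semigroup of the remaining service time at a server that is always busy. That is, $v(t)=\mathcal R_tv_0$ solves $\D v=g\,v(t,0)$, and $v(t,0)=(\Phi v_0)(t)$. It is a contraction on $L^1$ and preserves integrals. The linear Volterra equation
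\[q(t)=c\big(D_1(t)-y_1(t)g\big)-c\int_0^t\mathcal R_{t-s}q(s)ds\]
thus has a unique continuous solution among the $L^1$ functions with integral zero.

Consider the birth-death process on the lengths $\ell\ge1$ with rates $\bar a_\ell(t)$ and $\bar b_\ell(t)$. Let $p_\ell(s,t)$ be its probability of moving from $1$ at time $s$ to $\ell$ at time $t$. Define
\[\zeta_\ell(t)=\int_0^tp_\ell(s,t)\,\mathcal R_{t-s}q(s)ds,\qquad Z_\ell=\sum_{k\ge\ell}\zeta_k,\qquad\xi_\ell=D_\ell-Z_\ell.\]
Each $\zeta_\ell$ has integral zero, so it is purely a difference in remaining service times. It follows that $\int\xi_\ell=y_\ell$. Also $q=c(\xi_1-y_1g)$. As $\sum_\ell p_\ell=1$,
\begin{equation}\label{eq:zflux}
\int_0^T\sum_{\ell\ge1}|\zeta_\ell(t,0)|dt\le\int_0^T\|\Phi q(s)\|ds.
\end{equation}
The forward equations for $p_\ell$ give $\D Z_1=gZ_1(t,0)+q$ and, for $\ell\ge2$,
\[\D Z_\ell=gZ_\ell(t,0)+\bar a_{\ell-1}\zeta_{\ell-1}-\bar b_\ell\zeta_\ell.\]
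Subtracting these from the equations of Step 1, we find
\begin{align}
\D\xi_1&=-c\,\xi_1+g\beta,\qquad\beta(t)=\xi_2(t,0)-\zeta_1(t,0)+\sum_k\gamma_{1k}y_k,\label{eq:xi1}\\
\D\xi_\ell&=g[\xi_{\ell+1}(t,0)-\zeta_\ell(t,0)]+\bar a_{\ell-1}(\xi_{\ell-1}-\xi_\ell)-\bar b_\ell(\xi_\ell-\xi_{\ell+1})+\sum_k\gamma_{\ell k}y_k\label{eq:xil}
\end{align}
for $\ell\ge2$. The rates are bounded and the work is finite, so $\sum_\ell\|\xi_\ell(t)\|$ is bounded on finite intervals. Further $\int_0^T|\xi_\ell(t,0)|dt\to0$ as $\ell\to\infty$, because the boundary values of $X_\ell$, $\tilde X_\ell$ and $Z_\ell$ are tails of series that converge in $L^1(0,T)$.

\emph{Step 3: the gain of the loop.} By \eqref{eq:xil}, for $\ell\ge2$ there are functions $e_\ell(t,r)\ge0$ such that
\begin{equation}\label{eq:abs}
\begin{aligned}
\D|\xi_\ell|={}&g\big(|\xi_{\ell+1}(t,0)|+|\zeta_\ell(t,0)|\big)+\bar a_{\ell-1}(|\xi_{\ell-1}|-|\xi_\ell|)\\
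&-\bar b_\ell(|\xi_\ell|-|\xi_{\ell+1}|)+\sum_k\gamma_{\ell k}|y_k|-e_\ell.
\end{aligned}
\end{equation}
Integrate over $r>0$ and $t\le T$, and sum over $\ell\ge2$. The boundary values of the $\xi_\ell$ telescope to $-|\xi_2(t,0)|$. The terms with $\bar a$ and $\bar b$ add up to $\sum_{k\ge1}(\bar m_k-\bar m_{k-1})\|\xi_k\|$.

Now add the integral of $|\zeta_1(t,0)|+\sum_k\gamma_{1k}|y_k|$ to both sides, and put
\[\beta^*=|\xi_2(t,0)|+|\zeta_1(t,0)|+\sum_k\gamma_{1k}|y_k|\ge|\beta|.\]
Let $K_0=\sum_{\ell\ge2}\|D_\ell(0)\|<\infty$. Using $|y_k|\le\|\xi_k\|$ with \eqref{eq:col}, and then \eqref{eq:zflux}, we get
\begin{equation}\label{eq:budget}
\begin{aligned}
\sum_{\ell\ge2}\|\xi_\ell(T)\|+\int_0^T\Big(\beta^*+\sum_{\ell\ge2}\|e_\ell\|\Big)dt
&\le K_0+\int_0^T\Big(c\|\xi_1\|+\sum_{\ell\ge1}|\zeta_\ell(t,0)|\Big)dt\\
&\le K_0+c\int_0^T\mathcal N(\xi_1(t))dt.
\end{aligned}
\end{equation}
On the other hand, \eqref{eq:xi1} has the solution
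\[\xi_1(t)=e^{-ct}D_1(0,t+\cdot)+\int_0^t\beta(s)e^{-c(t-s)}g_{t-s}\,ds.\]
Minkowski's inequality and Lemma \ref{lem:gain} give
\[c\int_0^T\mathcal N(\xi_1(t))dt\le C\int_0^\infty(1+r)|D_1(0,r)|dr+\kappa\int_0^T\beta^*dt,\qquad\kappa<1.\]
As $\int_0^T\beta^*dt$ is finite, the last term can be absorbed in the left hand side of \eqref{eq:budget}. Hence every term in \eqref{eq:budget} is bounded uniformly in $T$.

\emph{Step 4: decay.} Let $v=|\xi_1|+\sum_\ell|\zeta_\ell|$. The birth-death terms cancel in the upper bound for $\D v$, so
\[\D v\le s:=g\Big(|\beta|+\sum_\ell|\zeta_\ell(t,0)|\Big)+|q|.\]
Since $\|q\|\le2c\|\xi_1\|$, Step 3 shows that $s$ is integrable on $(0,\infty)^2$. We have
\[v(t,r)\le v(0,r+t)+\int_0^ts(t',r+t-t')dt'.\]
So $\|v(t)\|_\Lambda$ is integrable by Fubini's theorem, and it tends to zero by dominated convergence.

For $\ell\ge2$ let $n_\ell(t)=\|\xi_\ell(t)\|_\Lambda$, which is bounded by Step 3. Multiply \eqref{eq:abs} by $e^{-\Lambda r}$, integrate over $r$ and use $\Lambda-2M=1$. This gives
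\[n_\ell'\ge n_\ell+\|g\|_\Lambda|\xi_{\ell+1}(t,0)|-|\xi_\ell(t,0)|-\|e_\ell\|.\]
Suppose that $|\xi_\ell(\cdot,0)|$ is integrable on $[0,\infty)$. Then so are $n_\ell$ and $|\xi_{\ell+1}(\cdot,0)|$. Moreover $n_\ell'$ is bounded below by an integrable function, so the bounded function $n_\ell$ converges, necessarily to zero. The induction starts because $|\xi_2(\cdot,0)|\le\beta^*$. As $|D_1|\le v$ and $|D_\ell|\le|\xi_\ell|+v$, the proof is complete.
\end{proof}

\subsection{The fixed point}

\begin{proof}[Proof of Theorem \ref{th:gen}]
Let $X$ have finite initial work. We apply Proposition \ref{prop:two} to $X$ and its time shifts. The average $\int_0^1X_\ell(t+s)ds$ has derivative $X_\ell(t+1)-X_\ell(t)$, which is integrable for $\|\cdot\|_\Lambda$. So the average converges. Its distance to $X_\ell(t)$ tends to zero by dominated convergence. With \eqref{eq:tight} we conclude that $X_\ell(t)$ converges in $L^1$ to some $\Pi_\ell$. By Proposition \ref{prop:two} the limit does not depend on $X(0)$. Put $\pi_\ell=\|\Pi_\ell\|$.

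We next show that $\pi_\ell\to0$. Only the case $B=\infty$, $\lambda<1$ needs a proof. Let $L\ge1$ and $h\in H$ with $h_{L+1}>0$, and let $h'_\ell=\min(1,h_\ell/h_{L+1})\ge h_\ell$. As $m_\ell$ is non-decreasing and $F$ is non-increasing,
\[\sum_{\ell>L}m_\ell(h)(h_\ell-h_{\ell+1})\le h_{L+1}F(h')\le\lambda h_{L+1}.\]
The outer inequality is trivial if $h_{L+1}=0$. Integrating \eqref{eq:pde} over $r$ and summing over $\ell>L$ therefore gives
\begin{equation}\label{eq:flow}
\sum_{\ell>L}\dot h_\ell\le-X_{L+1}(t,0)+\lambda h_{L+1}+M(h_L-h_{L+1}).
\end{equation}
Since $\sum_{\ell>L}h_\ell$ is non-negative and initially finite,
\[\limsup_{T\to\infty}\frac1T\int_0^TX_{L+1}(t,0)dt\le\lambda\pi_{L+1}+M(\pi_L-\pi_{L+1}).\]
We also have $\D X_{L+1}\le gX_{L+1}(t,0)+Mx_L$. Integrating from time $t-R$ and using \eqref{eq:tight},
\[h_{L+1}(t)\le\tau(R)+\int_0^R\bar G(s)X_{L+1}(t-s,0)ds+M\int_{t-R}^t(h_L-h_{L+1})ds.\]
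Average over $t$ and use $\int\bar G=1$. This yields
\[(1-\lambda)\pi_{L+1}\le\tau(R)+M(1+R)(\pi_L-\pi_{L+1}).\]
Letting first $L$ and then $R$ tend to infinity shows that $\pi_\ell\to0$. Hence $\Pi$ is a state and $X(t)\to\Pi$ in total variation. By continuous dependence on the initial state, $\Pi$ is a fixed point.

At the fixed point $\Pi_1=\pi_1\bar G$, which has a finite first moment if the variance is finite. This settles the last claim for $B<\infty$. For $B=\infty$, the bound on $\D X_{L+1}$ gives at the fixed point
\[\pi_{L+1}\le\Pi_{L+1}(0)+M\int_0^\infty r(\Pi_L-\Pi_{L+1})dr.\]
Combine this with \eqref{eq:flow}, whose left hand side now vanishes, and sum over $L$. We get $(1-\lambda)\sum_{\ell\ge2}\pi_\ell\le M\int_0^\infty(1+r)\bar G(r)dr<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ph}]
The functions $r\mapsto ve^{Sr}\nu$ form a finite-dimensional space. On it the value at $r=0$ is bounded by a constant times the $L^1$ norm. By Theorem \ref{th:gen}, the rates of service starts at the various lengths thus converge in $\ell^1$, and the rates $a_\ell,b_\ell$ converge uniformly in $\ell$. The limits do not depend on the initial state.

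Given these rates, $(\bX_\ell-\bX_{\ell+1})_{\ell\ge1}$ solves a linear equation in $\ell^1$ with the service starts as forcing term. Its propagator is the tensor product of a birth-death kernel and $e^{S(t-s)}$, so it decays exponentially. By variation of constants, all solutions converge to one limit. This limit is a fixed point, and its mean queue length is finite by Theorem \ref{th:gen}.
\end{proof}

\section{Proof of Theorem \ref{th:sharp}}\label{sec:p3}

In this section the mean job size $m=\Gamma(0)$ need not be one. The counterexamples are pull strategies in which full queues give up jobs at an additional rate.

\begin{prop}\label{prop:unstable}
Let the job size be Coxian with $\re\Gamma(\mathrm i\omega)<0$ for some $\omega>0$. Then there is a model that satisfies Assumption \ref{ass:q}, with $B<\infty$ and $0<\lambda m<1/2$, for which no fixed point of \eqref{eq:ph} is a global attractor.
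\end{prop}

\begin{proof}
\emph{Step 1.} We first find $k,\tau>0$ and $s$ with $\re s>0$ such that
\begin{equation}\label{eq:char}
1+k(1-e^{-s\tau})\Gamma(s)=0.
\end{equation}
Let $s=\epsilon+\mathrm i\omega$ and $z=-1/\Gamma(s)$. Then \eqref{eq:char} reads $e^{-s\tau}=1-z/k$. We have $\im\Gamma(\mathrm i\omega)=-\omega^{-1}\int(1-\cos\omega t)g(t)dt<0$. So as $\epsilon\downarrow0$, $z$ tends to a non-real number with positive real part.

Let $k$ run from $k_0=|z|^2/(2\re z)$ to $2k_0$. Then $1-z/k$ stays off the real axis. Its modulus decreases from $1$ to $|\im z|/|z|$, which is bounded away from $1$ as $\epsilon\downarrow0$. Put $\tau=-\epsilon^{-1}\log|1-z/k|$. For small $\epsilon$, the continuous function $\omega\tau+\arg(1-z/k)$ increases by more than $2\pi$ over this range. It is therefore a multiple of $2\pi$ for some $k>k_0$, and this solves \eqref{eq:char}.

\emph{Step 2.} Let $b$ be large and $B=\lceil b\tau\rceil\ge3$. Take smooth non-increasing functions $\chi_0,\chi_1$ that vanish at $1$. Define $a_\ell=\lambda$ for $1\le\ell<B$ and
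\[b_\ell=\chi_0(h_1)+1[\ell=B]\chi_1(h_1),\qquad a_0=\lambda(1-h_1)+\chi_0(h_1)h_2+\chi_1(h_1)h_B.\]
Then $F=\lambda(1-h_B)$ and Assumption \ref{ass:q} holds.

Begin with $\chi_0=b$ and $\chi_1=1$ on $[0,1/2]$, and $0<\lambda m<1/2$. By Lemma \ref{lem:incl} there is a fixed point $\bX$, with masses $\pi_\ell$. By \eqref{eq:ph}, $\pi_1=m\,\bX_1\nu=mF(\pi)<1/2$. Also $\pi_B>0$, since at the first $\ell$ with $\pi_\ell=0$ the drift of $h_\ell$ would be positive.

Now change $\chi_1$ so that $\chi_1(\pi_1)=1$ still holds and $\chi_1'(\pi_1)=-k/\pi_B$. Then $\bX$ remains a fixed point. With $\vartheta=\bX_B/\pi_B$ and $y_\ell=\bD_\ell\mathbf1$, the linearization at $\bX$ is
\begin{align*}
\dot\bD_1&=\bD_1S+\big(\bD_2\nu+by_2+y_B-(\lambda+k)y_1\big)\alpha,\\
\dot\bD_\ell&=\bD_\ell S+(\bD_{\ell+1}\nu)\alpha+\lambda(\bD_{\ell-1}-\bD_\ell)-b(\bD_\ell-\bD_{\ell+1})+1[\ell=B](ky_1\vartheta-\bD_B)
\end{align*}
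for $2\le\ell\le B$. Denote its matrix by $\mathcal J_b(\lambda,\vartheta)$.

\emph{Step 3.} Consider $\mathcal J_b(0,\vartheta)$ for an arbitrary probability vector $\vartheta$. The equations for $\ell\ge2$ are the forward equations of an absorbing Markov chain, into which mass enters at level $B$ at rate $ky_1$ with phase distribution $\vartheta$. The level drops by one at a rate between $b$ and $b+\max_i\nu_i$. The chain is absorbed on leaving level $2$, and also at rate $1$ while at level $B$. The absorption flow is $\bD_2\nu+by_2+y_B$.

Let $T$ be the absorption time. Looking for an eigenvector with $y_1=1$, we see that $s$ with $\re s>0$ is an eigenvalue if
\[1+k\big(1-\mathbb Ee^{-sT}\big)\Gamma(s)=0.\]
As $b\to\infty$, $T\to\tau$ in probability, uniformly in $\vartheta$. By Rouch\'e's theorem and Step 1, we can fix $b$ such that $\mathcal J_b(0,\vartheta)$ has an eigenvalue with positive real part for every $\vartheta$. The spectrum is continuous in $(\lambda,\vartheta)$, and $\vartheta$ ranges over a compact set. So the same holds for $\mathcal J_b(\lambda,\vartheta)$ for all $\vartheta$ once $\lambda$ is small. We carry out Step 2 with this $b$ and such a $\lambda$.

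\emph{Step 4.} The fixed point $\bX$ is now linearly unstable. Apply the centre-stable manifold theorem \cite[Theorem III.7]{shub} to the time-one map. It shows that the points whose forward orbit stays in a small neighbourhood of $\bX$ lie in a $C^1$ manifold of positive codimension. The points attracted to $\bX$ lie in countably many diffeomorphic images of this manifold, so they form a null set. As $\Omega$ has non-empty interior, $\bX$ is not a global attractor. No other fixed point is one, since it does not attract $\bX$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
(a) Choose integers $0<k_1<\ldots<k_{n-1}$, with $k_j$ odd if $\nu_{j+1}>\nu_j$ and even otherwise. Put $t_0=0$, $t_j=k_j\pi/\omega$ and $t_n=\infty$. Consider the distribution whose hazard rate $\eta$ equals $\nu_j$ on $[t_{j-1},t_j)$. Two integrations by parts give
\[\omega^2\re\Gamma(\mathrm i\omega)=\nu_1+\sum_{j<n}(-1)^{k_j}(\nu_{j+1}-\nu_j)\bar G(t_j)-\int_0^\infty\eta(t)^2\bar G(t)\cos(\omega t)dt.\]
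As $\omega\to\infty$, $\eta^2\bar G$ converges in $L^1$ to $\nu_n^2e^{-\nu_nt}$, so the integral tends to zero by the Riemann--Lebesgue lemma. The right hand side thus tends to $\nu_1-\sum_j|\nu_{j+1}-\nu_j|<0$. Fix a large $\omega$.

For each $j<n$, replace the $j$-th interval by $K$ phases with completion rate $\nu_j$ and phase change rate $K/(t_j-t_{j-1})$. Add a last phase with completion rate $\nu_n$. As $K\to\infty$, the tails of these Coxian distributions converge to $\bar G$, and they are dominated by $\exp(-t\min_j\nu_j)$. So $\re\Gamma(\mathrm i\omega)<0$ for large $K$. Proposition \ref{prop:unstable} and Lemma \ref{lem:incl} give (a).

(b) Apply this construction to the sequence $(1,\rho)$ with $\rho>2$. The job size is the minimum of an exponential variable of rate $1$ and an independent sum of independent exponential variables. Such a sum has a log-concave density, so the hazard rate of the job size is increasing. It starts at $1$ and is at most $\rho$.

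The mean $m$ lies in $[1/\rho,1/\rho+t_1]$ and tends to $1/\rho$ as $\omega\to\infty$. After rescaling time to mean one, Lemma \ref{lem:hazard} applies with $\eta(0)=m$ and $\delta\le(\rho-1)m$. It gives
\[2A_\infty-1\le\frac{(\rho-2)m}{1-(\rho-1)m},\]
and the right hand side tends to $\rho-2$. It suffices to take $\rho$ close to $2$ and $\omega$ large.
\end{proof}

\section{Conclusions}\label{sec:concl}

Global attraction for the models of \cite{vh} does not require the ODEs to preserve an order. It holds as long as the total variation of the completion rates does not exceed the first rate, and it can fail beyond this point. For queue-length-based policies the ascent of the renewal density plays the same role, without any phase-type structure.

Several questions remain. Our conditions are optimal for the class of models, but they do not identify all job size distributions that work for a given policy such as JSQ(2). We obtain a convergence rate only for finite buffers in Theorem \ref{th:cox}. Finally, we deduce convergence of the stationary measures only for finite buffers and phase-type job sizes.

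\appendix

\section{Proof of Lemma \ref{lem:gain}}

Let $A(x)=du^+((x,\infty))$. Since $u\ge0$ and $A_\infty<\infty$, $u$ has finite variation on $(x,\infty)$ for each $x>0$. It therefore has a limit at infinity, which equals one by the elementary renewal theorem. Its variation on $(x,\infty)$ is thus
\[V(x)=u(x)-1+2A(x).\]
By Fubini's theorem, for $0\le x_1\le x_2$,
\begin{equation}\label{eq:shift}
\int_0^\infty|u(t+x_2)-u(t+x_1)|dt\le\int_{x_1}^{x_2}V(x)dx.
\end{equation}

Extend $u$ by zero to negative arguments. Then \eqref{eq:shift} gives $\|u(\cdot-r)-u\|\le2U(r)+2A_\infty r$, which is at most a constant times $1+r$. The function $\zeta=v-g\int v$ has integral zero, so
\[(\zeta*u)(t)=\int_0^\infty\zeta(r)\big(u(t-r)-u(t)\big)dr.\]
As $\int(1+r)|\zeta|\le3\int(1+r)|v|$, the first claim follows.

Let $v_a=\Phi(g_a-\bar G(a)g)=g_a+g_a*u-\bar G(a)u$. The renewal equation at time $t+a$ reads
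\[u(t+a)=g_a(t)+(g_a*u)(t)+\int_0^ag(s)u(t+a-s)ds.\]
If $Y$ is a job size, we therefore have
\begin{equation}\label{eq:va}
v_a(t)=\mathbb E\big[u(t+a)-u(t+a-\min(Y,a))\big].
\end{equation}
By \eqref{eq:shift}, $\|v_a\|\le\int_0^a\bar G(a-x)V(x)dx$. Since $\bar G*u=G$,
\[\mathcal N(g_a)=\bar G(a)+\|v_a\|\le1-\int_0^a\bar G(a-x)\big(1-2A(x)\big)dx.\]
Multiply by $ce^{-ca}$ and integrate over $a$. As $\int_0^\infty ce^{-cx}A(x)dx=A_c$, the bound on $\kappa$ follows.

\section{Proof of Lemma \ref{lem:hazard}}

We have $\Phi\bar G=1$, so $u=\Phi(\eta\bar G)$ is bounded by $\sup\eta$. Integrating the definition of $v_a$ gives $\Phi(\bar G(a+\cdot))(t)=\bar G(a)-\int_0^tv_a$. Writing $\eta(t)=\eta(0)+\int_{(0,t]}d\eta$, we obtain
\[u(t)=\eta(0)+\int_{(0,t]}\Big(\bar G(a)-\int_0^{t-a}v_a\Big)d\eta(a).\]
Hence $u(0)=\eta(0)$, and the variation $V_T$ of $u$ on $[0,T]$ is finite with
\[V_T\le\int_{(0,T]}\Big(\bar G(a)+\int_0^{T-a}|v_a|\Big)|d\eta|(a).\]
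The variation of $u$ on $(x,T]$ is at most $V_T-u(0)+u(x)$. Identity \eqref{eq:va} uses only the renewal equation, so Fubini's theorem gives, as before,
\[\int_0^{T-a}|v_a|\le\int_0^a\bar G(a-x)\big(V_T-u(0)+u(x)\big)dx\le G(a)+(V_T-\eta(0))^+.\]
Thus $V_T\le\delta\big(1+(V_T-\eta(0))^+\big)$, which implies $V_T-\eta(0)\le(\delta-\eta(0))^+/(1-\delta)$. Let $T\to\infty$. The total variation of $u$ is then finite and equals $u(0)-1+2A_\infty$, which proves the lemma.

\end{document}
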